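# LOWER BOUNDS FOR THE LUO–BERTSIMAS ALGORITHM FOR SEPARATED CONTINUOUS LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Luo and Bertsimas solves separated continuous linear programs by moving, merging, and doubling the pieces of a piecewise constant control. It is known to terminate finitely. We give four examples that limit how far this guarantee can be improved. Each has $O(n)$ variables and constraints and polynomial encoding length, and the algorithm is run to optimality from the partition formed by the breakpoints of the data. In the first example the optimal control has $4n+1$ pieces, but every run produces an iterate with at least $2^n-1$ pieces, whichever KKT points, descent steps, and merging orders it uses. Thus no choice of these makes the algorithm polynomial in the combined size of its input and output. In the next two, every nonconvex subproblem is solved to global optimality. The algorithm then takes at least $2^{n+1}$ iterations on a problem that reduces to one small convex quadratic program, and it builds $2^n-1$ pieces on a problem whose optimal control has six. The last example admits a run with doubly exponentially many iterations, which matches the bound implicit in the original termination proof up to a constant in the top exponent.

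**Key words.** continuous linear programming, successive quadratic programming, worst-case complexity, lower bounds

**AMS subject classifications.** 49M37, 68Q25, 90C05, 90C20, 90C60

## 1. Introduction.

Anderson [1] modeled job-shop scheduling by the *separated continuous linear program*

$$(SCLP)\quad \text{minimize } \int_0^T c(t)'u(t)\,dt$$

$$\text{s.t. } \int_0^t Gu(s)\,ds+y(t)=a(t),\qquad Hu(t)\le b(t),$$

$$y(t),\ u(t)\ge 0,\qquad t\in[0,T].$$

For piecewise linear $a(t)$ and $c(t)$ and piecewise constant $b(t)$, Luo and Bertsimas [12] gave a finite algorithm, which they call Algorithm $\mathcal A$. It fixes the number of control pieces, treats their endpoints as variables, and finds a KKT point of the resulting nonconvex quadratic program. It then merges the pieces that do not lower the cost, doubles the number that remain, and repeats. The algorithm covers a larger, state-constrained class as well, so lower bounds for $(SCLP)$ apply to that class too.

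Luo and Bertsimas attribute the good performance of their method to the small size of its iterates [12, section 9]. This suggests two ways to strengthen their termination theorem. A suitable implementation might run in time polynomial in the sizes of the input and the optimal control. Alternatively, the number of iterations might be polynomial if the subproblems were solved to global optimality. We show that both statements are false when the algorithm starts from the breakpoints of the data.

**Related literature.** Anderson and Nash [2] describe a convex quadratic programming approach to $(SCLP)$, and Pullan [14, 15] developed convergent methods based on refining a partition. Weiss [18] gave a simplex-type method, whose empirical behavior is studied in [17]. Fleischer and Sethuraman [8] gave an approximation scheme for fluid networks with holding costs. A parametric linear program is a special case of $(SCLP)$, so by Murty [13] an optimal control can have exponentially many pieces. This is the only earlier lower bound for Algorithm $\mathcal A$ that we know, and it says nothing about problems with short solutions.

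The closest results concern finite-dimensional methods. They include the examples of Klee and Minty [11] and Jeroslow [9] for the simplex method, and that of De Loera, Haddock, and Rademacher [7] for Wolfe's method. Bach, Disser, Huiberts, and Mosis [3] proved a bound for the active-set method that holds for all pivot rules. Like them, we use a small polytope that projects onto a polygon inscribed in a parabola. We obtain it by the reflection technique of [4, 6, 10]. The process analyzed in section 5.1 resembles the BottomTop rule, for which Schurr and Szabó [16] found exponential examples on abstract cubes.

**Objective and contributions.** The breakpoints of the data divide $[0,T]$ into *data intervals*. We call a run *global* if it solves each subproblem to global optimality. The table lists our examples. All have dimension $O(n)$, and all runs start with one piece per data interval.

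| Result | Runs covered | Data intervals | Pieces in an optimal control | Lower bound |
|---|---|---|---|---|
| Theorem 1 | every run | $n+1$ | $4n+1$ | $2^n-1$ pieces |
| Theorem 2 | every global run | $2n+1$ | at most $8n+1$ | $2^{n+1}$ iterations |
| Theorem 3 | every global run | $2$ | $6$ | $2^n-1$ pieces |
| Theorem 4 | some run, for large $n$ | $1$ | $2^n$ | $2^{2^n/n}$ iterations |

Theorem 1 also has a version for finer starting partitions. The bounds use no complexity assumption. They concern the algorithm as stated in [12], with exact KKT points and an exact merging test.

We complement them with upper bounds. The growth in Theorem 4 is the largest possible, up to a constant in the top exponent. The growth in Theorem 2 is the largest possible, up to a constant in the exponent, for global runs with boundedly many pieces per data interval. Theorems 1–3 have no counterpart with a single data interval.

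**Structure of the paper.** Section 2 describes the algorithm and proves the upper bounds. Section 3 constructs the components of the examples. Section 4 treats arbitrary runs, section 5 treats global runs, and section 6 gives the doubly exponential run. The last three sections can be read independently of one another.

## 2. Definitions and notation.

All problems in this paper satisfy the following conditions, which imply those of [12].

ASSUMPTION 1.

a) $a(t)$ is continuous and piecewise linear, $c(t)$ is piecewise linear, and $b(t)$ is piecewise constant.

b) $(SCLP)$ is feasible, and each set $\{u\ge0: Hu\le b(t)\}$ is bounded.

We write $V^*$ for the optimal value and $m$ for the number of data intervals. The *dimension* $d$ is the number of controls plus the number of rows of $G$ and $H$. Controls that agree almost everywhere are identified.

Let $p=(p_1,\dots,p_m)$ be a vector of positive integers. Divide the $i$th data interval into $p_i$ *pieces*, possibly of length zero. Piece $j$ is $[t_{j-1},t_j]$, with length $\tau_j$ and midpoint $\bar t_j$. Let $v_j$ be the integral of the control over it. After the states are eliminated, the subproblem of [12, section 3] is

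$$QP(p)\quad \text{minimize } \sum_j c(\bar t_j)'v_j$$

$$\text{s.t. } G(v_1+\dots+v_j)\le a(t_j),\quad Hv_j\le\tau_j\,b(\bar t_j),\quad v_j\ge0,\quad \tau_j\ge0.$$

The variables are the $v_j$ and all $t_j$ other than the fixed ends of the data intervals. On each piece the data are given by their formulas on the data interval to which the piece belongs.

A piece of length zero has $v_j=0$. Hence a feasible point describes a feasible control of the same cost, equal to $v_j/\tau_j$ on each piece of positive length. Adding pieces of length zero shows that the optimal value of $QP(p)$ is nonincreasing in $p$. The *coarsest partition* has $p=(1,\dots,1)$.

A *KKT point* is a feasible point at which no feasible direction has a negative directional derivative. The objective is linear once the $t_j$ are fixed. Therefore **a KKT point is optimal among the feasible points with the same breakpoints.**

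To *merge* adjacent pieces $j$ and $j+1$ of one data interval, delete $t_j$ and replace $v_j,v_{j+1}$ by their sum. This preserves feasibility. By [12, Lemma 3], it does not raise the cost if

$$\tau_{j+1}\,\dot c'v_j\le\tau_j\,\dot c'v_{j+1},\tag{1}$$

where $\dot c$ is the slope of $c(t)$ on that data interval. Condition (1) holds if one piece has length zero, if both carry the same control, or if $\dot c'v_j=\dot c'v_{j+1}=0$.

The algorithm starts from a feasible point of some $QP(p)$ and a tolerance $\beta\ge0$. In our notation an iteration is as follows.

**Algorithm $\mathcal A$** [12, section 6].

1. Replace the current point by any KKT point of $QP(p)$ that costs no more.
2. Merge pairs satisfying (1), in any order, until none is left, and update $p$. If the result is not a KKT point of the new program, return to Step 1.
3. In each data interval, insert a piece of length zero at both ends and between any two consecutive pieces. Thus $p_i$ becomes $2p_i+1$.
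4. Compute an estimate of the duality gap, and stop if it is at most $\beta$.
5. Move to any cheaper feasible point of $QP(p)$.

We number the iterations from $0$. The point held when Step 2 is completed is the *iterate*. A *run* is any execution consistent with these rules. We need only two properties of the gap estimate: it is at least the cost of the iterate minus $V^*$, and it is zero when the iterate is optimal [12, Theorems 2–4].

In a global run, Step 1 always returns a global minimizer. Merging then gives a global minimizer of the smaller program, so Step 2 never returns to Step 1.

PROPOSITION 1. *Under Assumption 1 the following hold.*

(a) *Every run has at most $2^{m2^{O(d)}}$ iterations.*

(b) *A global run whose iterates have at most $N$ pieces per data interval has at most $2(1+\log_2N)^m$ iterations.*

(c) *Suppose that $m=1$ and some optimal control has $N^*$ pieces. A global run from the coarsest partition has at most $3+2\log_2N^*$ iterations, and its iterates have fewer than $2N^*$ pieces.*

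*Proof.* Part (a) is the termination proof of [12] with the counting made explicit. By [12, Lemma 7 and Corollary 4], all but at most three pieces of an iterate in a data interval correspond to distinct extreme points of $2^{O(d)}$ linear systems, each with $O(d)$ variables and constraints. So there are at most $N=2^{O(d)}$ pieces per data interval. At most $N^m$ programs occur at the end of Step 2, each with $O(dmN)$ inequalities. Two KKT points of one program with the same active set have equal cost, because the gradient at each is orthogonal to their difference. The iterates have strictly decreasing costs, so there are at most $N^m2^{O(dmN)}$ of them.

For (b), let $p^k$ count the pieces of iterate $k$. Iterate $k+1$ attains the optimal value of $QP(2p^k+\mathbf 1)$, and later iterates are cheaper. Hence $p^l\le2p^k$ is impossible for $l\ge k+2$. Each vector $(\lfloor\log_2p_i^k\rfloor)_{i\le m}$ therefore occurs at most twice.

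For (c), an iterate with at least $N^*$ pieces is optimal and ends the run. All other iterates have at most $N^*-1$ pieces, and the argument for (b) applies to them. □

## 3. The building blocks.

### 3.1. Block problems.

Let $U_i=\{u^i\ge0:H_iu^i\le b_i\}$, $i=1,\dots,m$, be polytopes, each containing a nonzero point. A *block problem* has $m$ consecutive time intervals of length one. During the $i$th interval we choose $u^i(t)\in U_i$ and pay at rate $(c_i+t\dot c_i)'u^i(t)$, where $t\in[0,1]$ is measured from the start of that interval. The intervals interact only through *budget constraints* $G\int_0^Tu\,dt\le a$ on the totals.

A block problem is an instance of $(SCLP)$ with $T=m$ and $m$ data intervals. Take $u=(u^1,\dots,u^m)$ and let $H$ be block diagonal. Give the $i$th block the right-hand side $b_i$ on the $i$th interval and $0$ elsewhere, which forces $u^i=0$ elsewhere. Put $a(t)=a+C(T-t)\mathbf 1$, where $C$ bounds $\|Gu\|_\infty$ over all admissible $u$. Then $y(t)$ is nonincreasing, so $y(t)\ge0$ for all $t$ exactly when the budget constraints hold. The same is true in $QP(p)$.

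### 3.2. A lock.

The first component is an interval in which a given workload is cheap only if there are enough pieces to sort it. Fix an integer $K\ge2$ and $0<\epsilon\le\frac12$. Put

$$\alpha_k=\epsilon^{2K+2k}\quad(0\le k\le K),\qquad \gamma_k=\epsilon/\alpha_k^2\quad(1\le k\le K).$$

A *lock* has controls $u_1,\dots,u_K\ge0$ with $\sum_ku_k\le1$ and cost rate $t\sum_k\gamma_ku_k$. Budget constraints require

$$\int_0^1u_k\,dt=\alpha_kw,\qquad k=1,\dots,K.$$

The number $w$ is the *load*. It is a linear function of the totals and will always lie in $[0,2]$. A lock with load zero is *idle*.

Let $A=\sum_{k\ge1}\alpha_k$ and $\Gamma=\sum_{k\ge1}\gamma_k\alpha_k$. Since $\alpha_k/\alpha_{k-1}=\epsilon^2\le\frac14$,

$$A\le\tfrac1{48},\qquad \Gamma/\gamma_1\le\tfrac43\,\alpha_1^2/\alpha_K\le\tfrac1{12},\qquad \Gamma\ge1/\epsilon.\tag{2}$$

Let $\Lambda_r(w)$ be the least cost of a lock with $r$ pieces and load $w$.

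LEMMA 1. *Let $0<w\le2$.*

(a) $\Lambda_1(w)=\Gamma w/2$, *and* $\Lambda_r(w)<\Lambda_1(w)$ *for* $r\ge2$.

(b) *For $2\le r\le K$, $\Lambda_r(w)=M_rw^2$ with a constant $M_r\ge1/(8\epsilon)$.*

(c) *For $r>K$, $\Lambda_r(w)=\kappa w^2$ with a constant $0<\kappa\le K\epsilon$. This is the minimum over all measurable controls. The minimizer is unique and has $K+1$ pieces.*

*Proof.* A single piece has midpoint $\frac12$, which gives $\Lambda_1$. Doing all the work in a first piece of length $Aw<1$ costs $(Aw)\Gamma w/2$. This proves (a).

For (b), call a schedule *packed* if all work is done in the first $r-1$ pieces and the length of each of these equals the amount of work in it. Let $M_r$ be the least cost of a packed schedule with load $1$. By scaling, the least cost of a packed schedule with load $w$ is $M_rw^2$.

Any schedule can be packed without raising its cost. First shrink each of the first $r-1$ pieces to the amount of work it contains, lengthening the last piece. No midpoint increases. Suppose the last piece contains amounts $v_k$ of the activities, and let $D=\sum_k\gamma_kv_k$. This work costs at least $D/2$. Move it into piece $r-1$, lengthening that piece by $\sum_kv_k\le D/\gamma_1$. The moved work now costs at most $AwD$, and the work already there costs at most $\Gamma wD/(2\gamma_1)$ more than before. By (2) these sum to at most $D/8$. Hence $\Lambda_r(w)=M_rw^2$.

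Now take a packed schedule with load $1$. The $K$ intervals $[\alpha_k/2,\alpha_{k-1}/2)$ are disjoint, so one of them contains none of $t_1,\dots,t_{r-1}$. For this $k$, the pieces ending before $\alpha_{k-1}/2$ end before $\alpha_k/2$. At least $\alpha_k/2$ units of activity $k$ therefore lie in pieces with midpoint at least $\alpha_{k-1}/4$. They cost at least $\gamma_k\alpha_k\alpha_{k-1}/8=1/(8\epsilon)$.

For (c), put $\gamma_0=0$ and write the cost as

$$\sum_{k=1}^K(\gamma_k-\gamma_{k-1})\int_0^1t\,(u_k+\dots+u_K)\,dt.$$

Each coefficient is positive. Each function $u_k+\dots+u_K$ has values in $[0,1]$ and a prescribed integral, so its term is minimized uniquely by the indicator of an initial interval. All terms are minimized by running activities $K,K-1,\dots,1$ in turn at full rate and then stopping. The cost is $\kappa w^2$, where

$$\kappa=\sum_k\gamma_k\alpha_k\Big(\frac{\alpha_k}2+\sum_{l>k}\alpha_l\Big)\le\sum_k\gamma_k\alpha_k^2=K\epsilon.\qquad\square$$

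We call a lock *shut* if it has at most $K$ pieces and *open* otherwise. By (a) and (b), a shut lock costs at least $w^2/(8\epsilon)$. By (1), an idle lock has a single piece in every iterate.

### 3.3. A parabola.

The second component is an interval that makes use of every piece it receives. Let

$$Z_\nu=\{z\in\mathbb R_+^\nu:\ z_l+2(z_1+\dots+z_{l-1})\le2^l-1,\ \ l=1,\dots,\nu\},$$

$$X(z)=\sum_lz_l,\qquad Y(z)=\sum_l(2^l-1)z_l.$$

The next lemma is an instance of the reflection construction in [6, 10].

LEMMA 2. *The image of $Z_\nu$ under $(X,Y)$ is $\Pi_\nu=\operatorname{conv}\{(k,k^2):k=0,\dots,2^\nu-1\}$.*

*Proof.* The case $\nu=0$ is trivial. Let $D=2^\nu-1$. By induction, the image is the union over $(x,y)\in\Pi_{\nu-1}$ of the segments from $(x,y)$ to $R(x,y)=(D-x,\ y+D(D-2x))$. Since the image is convex, it is the convex hull of $\Pi_{\nu-1}\cup R(\Pi_{\nu-1})$. The affine map $R$ sends $(k,k^2)$ to $(D-k,(D-k)^2)$. □

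Put $\delta=1/(2^\nu-1)$ and $x=\delta X(z)\in[0,1]$. A *parabola of order $\nu$* has control set $Z_\nu$ and cost rate $\delta^2Y(z)/2-tx$. By Lemma 2, the available cost rates are the convex combinations of the affine functions

$$t\mapsto\tfrac12(\delta k-t)^2-\tfrac12t^2,\qquad k=0,\dots,2^\nu-1.\tag{3}$$

Thus every control that is cheapest at time $t\in[0,1]$ satisfies $|x-t|\le\delta/2$. The cost rate is always at least $-x$, and $x=0$ only if $z=0$.

LEMMA 3. *Consider a parabola with $r$ pieces and no budget constraint. If $4r^2\delta\le1$, then no pair of adjacent pieces satisfies (1) at any KKT point.*

*Proof.* Each piece $j$ of positive length uses a control $z^j$ that is cheapest at $\bar t_j$. For a piece of length zero, let $z^j$ be any control that is cheapest at $\bar t_j$. In both cases $v_j=\tau_jz^j$. Let $f_j(t)$ be the cost rate of $z^j$ and $-x_j$ its slope, so $|x_j-\bar t_j|\le\delta/2$.

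Let $\chi(t)$ be the least cost rate at time $t$. The function $f_j-\chi$ vanishes at $\bar t_j$, and almost everywhere its derivative is within $\delta$ of $t-\bar t_j$. At either end $t$ of piece $j$ we therefore have

$$\big|f_j(t)-\chi(t)-\tau_j^2/8\big|\le\delta\tau_j/2.\tag{4}$$

Suppose $\tau_{j+1}>0$. Increasing $t_j$ while keeping the controls $z^j$ and $z^{j+1}$ is a feasible direction, with derivative $f_j(t_j)-f_{j+1}(t_j)$. This derivative is nonnegative, so (4) gives

$$\tau_{j+1}^2-\tau_j^2\le4\delta(\tau_j+\tau_{j+1}).$$

Hence $\tau_{j+1}-\tau_j\le4\delta$, which also holds when $\tau_{j+1}=0$. Decreasing $t_j$ gives $\tau_j-\tau_{j+1}\le4\delta$ in the same way.

Some piece has length at least $1/r$, so every piece has length at least $1/r-4(r-1)\delta\ge4\delta$. Consecutive midpoints are then at least $4\delta$ apart, and $x_{j+1}>x_j$. For pieces of positive length, however, (1) states that $-x_j\le-x_{j+1}$. □

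We also need the following description of global minima.

LEMMA 4. *Suppose that on one interval the available cost rates are the convex combinations of finitely many affine functions $f_k$, and that there is no other constraint. The least cost with $r$ pieces is the minimum of $\int\min_{k\in I}f_k\,dt$ over nonempty sets $I$ of at most $r$ indices.*

*Proof.* With the breakpoints fixed, some $f_k$ is optimal on each piece. The cost is then at least the integral of the lower envelope of the functions used. Conversely, the lower envelope of $r$ affine functions has at most $r$ pieces. □

## 4. A lower bound for every run.

We arrange $n$ locks so that they can be opened only one after another. While the algorithm opens them, it keeps doubling the pieces of a parabola that the optimal control does not use.

Fix $n,q\ge1$ and put

$$K=2^{q+1}-1,\qquad\epsilon=\frac1{160n^3K},\qquad\nu=2nq+4.$$

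The block problem consists of $n$ locks, with loads $w_1,\dots,w_n$, followed by a parabola of order $\nu$. We add $-5nw_1$ to the objective; this is a constant coefficient on the first control of lock 1. With $w_{n+1}=0$, the further budget constraints are

$$w_i\le w_{i+1}+\frac1n\quad(i=1,\dots,n),\qquad\int_0^1x\,dt\le2n(1-w_1).\tag{5}$$

Write $w_i^*=(n-i+1)/n$ and $\sigma=1-w_1$. Summing the constraints on the loads gives

$$w_i^*-\sigma\le w_i\le w_i^*\le1.\tag{6}$$

LEMMA 5. *The optimal control is unique and has $n(K+1)+1$ pieces. Every feasible control costs at least $V^*+2n\sigma$.*

*Proof.* Let $V=-5n+\kappa\sum_i(w_i^*)^2$. By Lemma 1(c), (5), (6), and $\kappa\le\frac12$, any feasible control costs at least

$$-5n(1-\sigma)+\kappa\sum_i\big((w_i^*)^2-2\sigma\big)-2n\sigma\ \ge\ V+2n\sigma.$$

If $\sigma=0$, then $w=w^*$ and the control in the parabola is zero. The cost is then $V$ exactly when each lock uses the control of Lemma 1(c). □

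LEMMA 6. *At any KKT point in which lock $i$ is shut, the following hold.*

(a) *The cost exceeds $V^*+2(n-i)+1$.*

(b) *Locks $i+1,\dots,n$ are idle.*

(c) *The variables of the last interval form a KKT point for the parabola without budget constraint.*

*Proof.* Making all locks idle, with the breakpoints and the last interval unchanged, gives a feasible point. It cannot be cheaper, so $w_i^2/(8\epsilon)\le5nw_1\le5n$. Hence $w_i<1/(2n)$, and (6) gives

$$\sigma>\frac{n-i+1/2}{n}.$$

Part (a) now follows from Lemma 5.

Since $w_i\le1/n$, making locks $i+1,\dots,n$ idle preserves (5). A lock with positive load has positive cost, so these locks must already be idle. This proves (b).

Finally, $2n\sigma>1$. With the locks held fixed, every control in the last interval satisfies (5), which proves (c). □

THEOREM 1. *Let $n,q\ge1$ and $K=2^{q+1}-1$. There is an instance of $(SCLP)$ with $n+1$ data intervals, dimension $O(nK)$, and encoding length polynomial in $n$ and $K$, whose unique optimal control has $n(K+1)+1$ pieces. On this instance, every run of Algorithm $\mathcal A$ with $\beta\le1$ that starts with at most $K$ pieces per data interval produces an iterate with at least*

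$$2^{(n-1)q+1}-1$$

*pieces.*

*Proof.* Take the instance above. We claim that lock $i$ is shut in Steps 1 and 2 of every iteration $k\le(i-1)q$ that the run performs. Merging only lowers the number of pieces, so it suffices to check this at the start of each iteration.

For $i=1$ the claim is the hypothesis on the starting point. Suppose it holds for some $i<n$. By Lemma 6(b), lock $i+1$ has one piece in each of the iterates $0,\dots,(i-1)q$. It starts iteration $0$ with at most $K$ pieces, and iterations $1,\dots,(i-1)q+1$ with three. It starts iteration $(i-1)q+j$ with at most $2^{j+1}-1$ pieces, which is at most $K$ for $1\le j\le q$. This proves the claim for $i+1$.

Let $k^*=(n-1)q$. Lock $n$ is shut in iterations $0,\dots,k^*$, so by Lemma 6(a) the run stops in none of them.

Suppose the parabola starts with $r\le K$ pieces. In Steps 1 and 2 of these iterations it has fewer than $2^{k^*}(K+1)=2^{nq+1}$ pieces. By Lemma 6(c) and the choice of $\nu$, Lemma 3 applies to every point returned by Step 1. No pieces of the parabola are therefore merged, and iterate $k\le k^*$ has $2^k(r+1)-1\ge2^{k+1}-1$ of them. □

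*Remarks.*

1. For $q=1$ the optimal control has $4n+1$ pieces, and every run from the coarsest partition stores at least $2^n-1$.
2. For fixed $n$ and growing $q$, the bound has order $(N^*)^{n-1}$, where $N^*$ is the number of pieces in the optimal control.
3. The growth occurs at low accuracy. Take $q=1$ and $n$ even. Iterate $n/2-1$ has at least $2^{n/2}-1$ pieces. By Lemma 6(a) with $i=n/2$, its error exceeds $n\ge|V^*|/5$.

## 5. Solving the subproblems to global optimality.

### 5.1. Exponentially many iterations.

Theorem 1 forces large subproblems. In the next example the subproblems stay small, but the algorithm repeatedly opens locks whose pieces it has discarded. The locks form two binary counters, which advance in turn.

Fix $n\ge1$ and put

$$J=2^{n+1}-2,\qquad\eta=\frac1{4n(J+1)},\qquad K=3,\qquad\epsilon=\frac{\eta^2}K.$$

By Lemma 1(c) and $\eta\le1/(12n)$,

$$8n\kappa\le\tfrac18.\tag{7}$$

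Divide the coordinates of $\mathbb R^{2n}$ into two halves. For $0\le j\le J$, let $e_j\in\{0,1\}^{2n}$ hold the binary digits of $\lceil j/2\rceil$ in the first half and those of $\lfloor j/2\rfloor$ in the second. Let $B_j$ be the first half if $j$ is even and the second if $j$ is odd. Thus $e_{j+1}$ differs from $e_j$ only on $B_j$. Define points of $\mathbb R^{2n}\times\mathbb R$ by

$$\pi_j=(e_j,\,-j),\qquad\pi_j^+=\big(e_j+\eta\mathbf 1_{B_j},\,-j-\tfrac12\big).$$

We call these the *generators of index $j$*. Let $W$ be the convex hull of all generators, and write its points as $(w,\phi)$.

LEMMA 7. *$W$ is a linear image of a polytope $U$ in the nonnegative orthant with $O(n)$ variables and constraints. All coefficients have $O(n)$ bits.*

*Proof.* Let $U$ consist of the nonnegative $(\theta,s,h)$ with

$$\sum_{k=0}^n\theta_k=1,\qquad s_i\le\sum_{k<i}\theta_k\ \ (1\le i\le n),\qquad h_1\le\theta_0,\qquad h_2\le\sum_{k\ge1}\theta_k.$$

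Put $\xi_i=s_i+\theta_i$ and $\zeta_i=s_i+\sum_{k>i}\theta_k$, and map $(\theta,s,h)$ to

$$w=(\xi+\eta h_1\mathbf 1,\ \zeta+\eta h_2\mathbf 1),\qquad\phi=-\sum_{i=1}^n2^{i-1}(\xi_i+\zeta_i)-\frac{h_1+h_2}2.$$

For fixed $\theta$, the pair $(s,h)$ ranges over a box whose side lengths are linear in $\theta$. Hence $U$ is the convex hull of the $n+1$ cubes on which some $\theta_k$ equals $1$.

If $\theta_0=1$, then $\xi=\zeta=s$, and the vertices of the cube give the generators of even index. If $\theta_k=1$ with $k\ge1$, the lowest $k$ digits of $\xi$ are $0,\dots,0,1$, those of $\zeta$ are $1,\dots,1,0$, and the higher digits are equal and free. The vertices of these cubes give all pairs of binary numbers with $\xi=\zeta+1$, and hence the generators of odd index. □

The block problem consists of $2n$ locks and one further interval, with control set $U$ and time-independent cost rate $\phi$. The total of the control in that interval determines a point $(w,\phi)\in W$. Budget constraints give lock $i$ the load $w_i$.

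Suppose that the locks in a set $S$ are open and the others have exactly $K$ pieces. By Lemma 1, minimizing $QP(p)$ amounts to minimizing

$$F_S(w,\phi)=\phi+\kappa\sum_{i\in S}w_i^2+M_K\sum_{i\notin S}w_i^2$$

over $W$ and scheduling each lock at least cost. The continuous problem itself corresponds to $S=\{1,\dots,2n\}$.

For $j<J$, let $L_j=B_j\setminus\operatorname{supp}e_j$. If $l>j$, the counter in $B_j$ has a larger value in $e_l$ than in $e_j$. A larger number has a binary digit $1$ where the smaller has $0$. Therefore

$$L_j\cap\operatorname{supp}e_l\ne\emptyset\qquad\text{for all } l>j.\tag{8}$$

LEMMA 8. *Let $j<J$. Suppose that $S$ contains $\operatorname{supp}e_j$ and is disjoint from $L_j$. Then every minimizer $(w,\phi)$ of $F_S$ over $W$ lies on the segment from $\pi_j$ to $\pi_j^+$ and differs from $\pi_j$. In particular, $\operatorname{supp}w=B_j\cup\operatorname{supp}e_j$ and $\phi\ge-j-\frac12$.*

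*Proof.* Let $\mu_i=2\kappa w_i$ for $i\in S$ and $\mu_i=2M_Kw_i$ otherwise. The gradient of $F_S$ at the minimizer defines the linear function $\ell(\tilde w,\tilde\phi)=\tilde\phi+\mu'\tilde w$. Write the minimizer as a convex combination of generators, and call those with positive weight *active*. Each active generator minimizes $\ell$ over $W$.

By (7), $\sum_{i\in S}\mu_i\le\frac18$. Hence

$$\ell(\pi_j)\le-j+\tfrac18,\qquad\ell(\pi_j^+)-\ell(\pi_j)\le-\tfrac12+\eta\Big(\tfrac18+\sum_{i\in L_j}\mu_i\Big).\tag{9}$$

Generators of index less than $j$ have $\ell\ge-j+\frac12$, so they are not active.

Suppose that a generator of index greater than $j$ is active. Choose $i^*\in L_j$ with $w_{i^*}$ largest. On $L_j$, the vector $w$ is a constant plus a positive combination of the vectors $e_l$ belonging to active generators. By (8) this combination is not zero on $L_j$, so it is positive at $i^*$. Thus some active generator has $i^*$th coordinate at least $1$.

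The value of $\ell$ at that generator is at least $-J-\frac12+\mu_{i^*}$ and at most $\ell(\pi_j)$. Consequently

$$\mu_i\le\mu_{i^*}\le J+1\qquad\text{for all } i\in L_j.\tag{10}$$

By (9) and the choice of $\eta$, we get $\ell(\pi_j^+)<\ell(\pi_j)$. So $\pi_j$ is not active. The coordinates in $L_j$ of every active generator then sum to at least $\eta$, and $w_{i^*}\ge\eta/n$. This gives

$$\mu_{i^*}\ge\frac{\eta}{4n\epsilon}=K(J+1),$$

contrary to (10).

Only $\pi_j$ and $\pi_j^+$ can therefore be active. If the minimizer were $\pi_j$, then $\mu$ would vanish on $L_j$, and (9) would give $\ell(\pi_j^+)<\ell(\pi_j)$, which is impossible. □

THEOREM 2. *For every $n\ge1$ there is an instance of $(SCLP)$ with $2n+1$ data intervals, dimension $O(n)$, and encoding length polynomial in $n$, with the following properties.*

(a) *An optimal control with at most $8n+1$ pieces is obtained from one convex quadratic program with $O(n)$ variables and constraints.*

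(b) *Every global run from the coarsest partition with $\beta\le\frac12$ has at least $2^{n+1}$ iterations. Its iterates have at most four pieces per data interval.*

*Proof.* Part (a) follows from Lemmas 1(c) and 7. Evaluating the objective at $\pi_J^+$ and using (7) gives $V^*\le-J-\frac38$.

Iteration $0$ minimizes $\phi+\frac\Gamma2\sum_iw_i$ over $W$. Every generator except $\pi_0=0$ has $\sum_iw_i\ge\eta$, and $\Gamma\eta/2>J+1$ by (2). So the minimizer is $\pi_0$. Iteration $1$ starts with three pieces in every lock.

Consider any iteration after the first. Merging does not change the loads. An idle lock is reduced to one piece, and starts the next iteration with $K=3$. A lock with positive load keeps at least two pieces by Lemma 1(a), so it starts the next iteration with at least five. Thus the open locks of the next iteration are exactly those that now have positive load.

We claim that, for $0\le j<J$, the set $S$ of open locks in iteration $j+1$ satisfies the hypothesis of Lemma 8 for $j$. For $j=0$ this holds because $S=\emptyset$ and $e_0=0$. If it holds for $j<J-1$, the next set is $B_j\cup\operatorname{supp}e_j$. Since $e_j$ and $e_{j+1}$ agree on $B_{j+1}$, this set contains $\operatorname{supp}e_{j+1}$ and misses $L_{j+1}$. The claim follows.

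By Lemma 8, each of the iterates $0,\dots,J$ costs at least $-J+\frac12>V^*+\frac12$. The run therefore has at least $J+2=2^{n+1}$ iterations.

Finally, the interval with control set $U$ is always reduced to one piece, and a shut lock has at most three. An open lock is idle or carries the unique control of Lemma 1(c), so merging leaves at most four. □

*Remark.* Faster refinement does not remove this behavior. Suppose Step 3 replaces $p_i$ by $R(p_i)$, where $R(r)>R(1)\ge2$ for all $r\ge2$. With $K=R(1)$, the proof of the iteration bound is unchanged.

### 5.2. Two data intervals.

By Proposition 1(c), global runs keep their iterates small when $m=1$. This fails already for $m=2$.

Fix $n\ge1$, and put $\delta=1/(2^n-1)$, $K=3$, and $\epsilon=\delta^3/500$. The first interval is a lock with load $w$, and we add $-5w$ to the objective. The second is a parabola of order $n$ with one more control $u_0\in[0,1]$, which costs $tu_0/\epsilon^3$ per unit time. The further budget constraints are

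$$\int_0^1u_0\,dt=\epsilon^2w,\qquad\int_0^1x\,dt\le2(1-w).$$

Let $\Psi(r)$ be the least cost of the parabola alone with $r$ pieces.

LEMMA 9. *For $2\le r\le2^n$, $\Psi(r-1)-\Psi(r)\ge\delta^3/8$. If $p_1\le3$ and $p_2\le2^n$, then every global minimizer of $QP(p)$ has $w=0$ and cost $\Psi(p_2)$.*

*Proof.* By Lemma 4, $\Psi(r-1)$ is attained by an envelope that omits some function (3), say the one with index $k$. Adding it lowers the envelope by at least $\frac12((\delta-s)^2-s^2)$ at distance $s\le\delta/2$ from $\delta k$. Integrating on one side of $\delta k$ gives $\delta^3/8$.

Let $r=p_2$. The least cost with $w=0$ is $\Psi(r)$. Suppose $w>0$. If every piece of positive length in the second interval has midpoint greater than $5\epsilon$, then $u_0$ costs more than $5w$, and the total exceeds $\Psi(r)$.

Otherwise some piece of positive length ends at a time $t\le10\epsilon$. Extend the parabola's control from the next piece of positive length back over $[0,t]$. This leaves at most $r-1$ pieces. The functions (3) take values in $[-\frac12,\frac12]$, so the change in cost is at most $10\epsilon$. The parabola therefore costs at least $\Psi(r-1)-10\epsilon$ at the original point. The first interval contributes at least $w^2/(8\epsilon)-5w\ge-50\epsilon$. Since $60\epsilon<\delta^3/8$, the total again exceeds $\Psi(r)$. □

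THEOREM 3. *For every $n\ge1$ there is an instance of $(SCLP)$ with two data intervals, dimension $O(n)$, and encoding length polynomial in $n$, whose unique optimal control has six pieces. Every global run on it from the coarsest partition with $\beta\le1$ produces an iterate with at least $2^n-1$ pieces.*

*Proof.* The budget constraints imply $w\le1$. The control $u_0$ costs at least $\epsilon w^2/2$, with equality only if it runs at full rate on $[0,\epsilon^2w]$. Every feasible control thus costs at least

$$-5w+\Big(\kappa+\frac\epsilon2\Big)w^2-2(1-w)\ \ge\ -5+\kappa+\frac\epsilon2+2(1-w).$$

The bound is attained for $w=1$, where $z=0$. So the optimal control is unique, with four pieces in the first interval and two in the second. Any point with $w=0$ costs at least $V^*+2$.

By Lemma 9 and induction, iterate $k\le n-1$ has $w=0$, one piece in the lock, and $2^{k+1}-1$ pieces in the second interval. None of the latter can be merged, because $\Psi$ is strictly decreasing in this range. The run stops in none of these iterations. □

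## 6. A doubly exponential run.

The bound in Proposition 1(a) counts the costs of all KKT points that could occur. We now construct doubly exponentially many such points with distinct costs, and a run that visits them all. We separate the costs by means of prime denominators, a familiar device in counting sums of unit fractions [5].

Let $N=2^n$ with $n$ large. We use the time interval $[2N,3N-1]$, which can be translated to start at $0$, and take $G=0$ and $a=0$. The controls are the pairs $(\lambda,z)\ge0$ with

$$z\in\lambda Z_n,\qquad Y(z)+4NX(z)+4N^2\lambda=1.$$

These are $O(n)$ linear constraints, and they define a polytope. The cost rate is $t\lambda-2(X(z)+2N\lambda)$.

By Lemma 2, the map $(\lambda,z)\mapsto(\lambda,\ X+2N\lambda,\ Y+4NX+4N^2\lambda)$ sends the cone $\{\lambda\ge0,\ z\in\lambda Z_n\}$ onto the cone generated by $(1,k,k^2)$ for $2N\le k<3N$. The available cost rates are therefore the convex combinations of

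$$f_k(t)=\frac t{k^2}-\frac2k=t\Big(\frac1k-\frac1t\Big)^2-\frac1t,\qquad k=2N,\dots,3N-1.$$

The functions $f_k$ and $f_l$ cross at

$$\frac{2kl}{k+l}=\frac{k+l}2-\frac{(l-k)^2}{2(k+l)}.\tag{11}$$

The last term is at most $\frac18$ when $|l-k|\le2$. Call the interval on which $f_k$ is lowest the *cell* of $k$. If $k$ is neither the first nor the last index, its cell contains $(k-\frac12,k+\frac38)$.

Let $\mathcal P$ be the set of primes strictly between $2N+1$ and $3N-2$. For $\Omega\subseteq\mathcal P$, let $u_\Omega$ be a piecewise constant control that realizes the lower envelope of the $f_k$ with $k\notin\Omega$, using $N-|\Omega|$ pieces. In particular, $u_\emptyset$ is optimal.

LEMMA 10. *For every $r\ge N-|\Omega|$, the control $u_\Omega$ is described by a local minimizer of $QP(r)$. Step 2 reduces this point to $N-|\Omega|$ pieces, without changing the control or returning to Step 1.*

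*Proof.* Consecutive retained indices differ by one or two, and the first two and last two indices are retained. The first and last pieces are therefore whole cells. By (11), any other piece that uses $f_k$ has its midpoint in $[k-\frac38,k+\frac14]$. Subdivide the first piece into parts of positive length to obtain $r$ pieces. Each midpoint is then interior to the cell of the function used on its piece.

This remains true after a small change of the breakpoints. At any nearby feasible point, each piece therefore costs at least the integral over it of its original function $f_k$. The total is at least $\int\min_{k\notin\Omega}f_k\,dt$, which proves local minimality.

The slopes $1/k^2$ are strictly decreasing, so (1) holds only between parts of the first piece. Merging them gives the local minimizer for $r=N-|\Omega|$, which is a KKT point. □

LEMMA 11. *The controls $u_\Omega$ have pairwise distinct costs. For large $n$, each is cheaper than every control with at most $N/2-1$ pieces.*

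*Proof.* Let $k$ be neither the first nor the last index. On its cell, the lower envelope of all other functions is $\min(f_{k-1},f_{k+1})$. The region between this envelope and $f_k$ is a triangle. By (11) its width is $4k^2/(4k^2-1)$. Its greatest vertical height is $1/k^3$, attained at $t=k-1/k$. Its area is therefore

$$\Delta_k=\frac2{k(2k-1)(2k+1)},\qquad\frac1{54N^3}<\Delta_k<\frac1{12N^3}.$$

No two elements of $\mathcal P$ are consecutive integers, so $u_\Omega$ costs $V^*+\sum_{k\in\Omega}\Delta_k$.

Let $k$ and $l$ be distinct elements of $\mathcal P$. The odd numbers $2l\pm1$ lie strictly between $k$ and $3k$, so $k$ divides neither. Thus $k$ divides the reduced denominator of $\Delta_k$ but not that of $\Delta_l$. No nonempty signed sum of distinct terms $\Delta_k$, $k\in\mathcal P$, can vanish, and the costs are distinct.

An envelope of at most $N/2-1$ functions omits at least $N/2-1$ indices other than the first and last. By Lemma 4, a control with at most that many pieces costs more than $V^*+(N/2-1)/(54N^3)$. On the other hand, $u_\Omega$ costs at most $V^*+|\mathcal P|/(12N^3)$. The prime number theorem gives $|\mathcal P|\sim N/\ln N$, which proves the second statement. □

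THEOREM 4. *For every sufficiently large $n$ there is an instance of $(SCLP)$ with one data interval, dimension $O(n)$, and encoding length polynomial in $n$, on which Algorithm $\mathcal A$ with $\beta=0$ has a run from the coarsest partition with at least*

$$2^{2^n/n}$$

*iterations. In this run Step 1 always returns a local minimizer, and Step 5 always uses the descent direction of [12, section 5.3].*

*Proof.* Let Step 1 return global minimizers in iterations $0,\dots,n-2$. Each $f_k$ is the unique lowest function on some interval. By Lemma 4, the optimal value of $QP(r)$ is therefore strictly decreasing for $r\le N$. No pieces are merged in these iterations, and iterate $n-2$ has $N/2-1$ pieces.

List the controls $u_\Omega$ in order of decreasing cost. We make them the subsequent iterates. By Lemma 11, each is strictly cheaper than its predecessor, and only the last is optimal.

There are always enough pieces for the next control. The first on the list is $u_{\mathcal P}$, which needs at most $N-1$, the number available after iteration $n-2$. Every control on the list has between $N/2$ and $N$ pieces, so Step 3 supplies enough for any other.

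By [12, Theorem 3], every sufficiently short step along the descent direction lowers the cost. In Step 5, take such a step that leaves the cost above that of the next control on the list. Step 1 may then return the local minimizer given by Lemma 10, and Step 2 makes that control the next iterate.

The run has at least $2^{|\mathcal P|}$ iterations. Since $|\mathcal P|\sim2^n/(n\ln2)$, we have $|\mathcal P|\ge2^n/n$ for large $n$. □

*Remark.* Theorem 4 uses the freedom that Step 1 allows, and is not a statement about a particular solver such as the Frank–Wolfe method. We have also not excluded a rule for choosing KKT points that always needs only polynomially many iterations. By Theorem 2, global minimization is not such a rule. By Theorem 1, any such rule would still produce exponentially large subproblems from the coarsest partition.
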